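# The price of an unknown horizon for logarithmic regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic sequential decision problems with arbitrary feedback, and ask how much the constant in front of $\log n$ in the regret can be lowered by telling the agent the number $n$ of rounds. The usual way of making a policy anytime, by restarts, multiplies this constant by $4$. We determine the exact worst-case factor. With finitely many actions, every fixed-horizon policy can be turned into an anytime policy that loses nothing, simultaneously in every environment and for every moment of the regret. No assumption is made on the observations, the rewards need not be observed, and the optimal action need not be unique. For the constant that holds with high probability, knowing the horizon does help: with four or more actions, the exact factor is $2$. With countably many actions, the factors for the expected and the high-probability regret become $e$ and $4$.

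## 1 Introduction

An agent who learns from its own decisions pays for what it learns. To make sure that an action is good, it has to try others, and each try may lose reward. The accumulated loss is the regret. In a multi-armed bandit problem, the agent observes the reward of the action it plays. In structured bandits, episodic reinforcement learning and partial monitoring, an action may also give information about other actions, and may give none about its own reward. In all these settings, the regret of a good policy in a fixed environment is typically of order $\log n$ after $n$ rounds, and policies are compared through the constant in front of the logarithm.

Policies come in two kinds. A horizon policy is given $n$ at the start, so it knows how much evidence it will need. An anytime policy must be ready to stop at every round, which is the situation of a service that runs until it is replaced. Horizon policies are usually easier to design. For example, the asymptotically optimal policies of Lattimore and Szepesvári (2017) for linear bandits and of Dong and Ma (2023) for general decision problems take $n$ as an input.

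Previous work compares the two kinds one model at a time. When an anytime policy attains a lower bound that also applies to horizon policies, the horizon is of no use to first order. This happens in classical bandits (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). Under regularity conditions, it also happens in structured problems (Graves and Lai, 1997; Combes et al., 2017) and in partial monitoring with a unique optimal action (Komiyama et al., 2015). The closest result to ours is due to Ramdas (2026). For bandits whose arms are chosen freely from an arbitrary family, he characterizes when an anytime policy attains the Burnetas–Katehakis bound. He does so by extracting tests from a policy and rebuilding a policy from repeated tests. He also shows that the bound may be unattainable, so matching lower bounds cannot settle the comparison in general.

The standard conversion that applies to every policy is to restart it with doubly exponential horizons (Auer and Ortner, 2010). Its guarantee loses a factor $4$ at best (Besson and Kaufmann, 2018). In the other direction, the horizon is known to matter for very rare events. In bandits with bounded rewards, a horizon policy can have logarithmic regret with probability $1-O(1/n)$ (Audibert et al., 2009). For an anytime policy, the failure probability cannot decrease faster than every power of $1/\log n$ (Salomon and Audibert, 2011).

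This leaves open how much the horizon can be worth for the expected regret, and for the regret at the polylogarithmic confidence levels that anytime policies can reach. We answer both questions. The smallest factor that an anytime policy can always guarantee, relative to a given horizon policy, is as follows.

| Number of actions | Expected regret | High-probability regret |
|---|---|---|
| finite, at least $4$ | $1$ (Theorem 4.2) | $2$ (Theorems 3.1 and 4.3) |
| countably infinite | $e$ (Theorem 5.1) | $4$ (Theorem 5.1) |

The main result is the factor $1$. It holds for any finite number of actions and for all moments of the regret at once. The conversion uses only the given policy, with no knowledge of the model. The lower bounds, in contrast, apply to all anytime policies, including those designed for the model at hand.

Section 2 gives the setting. Section 3 exhibits a problem in which the horizon halves the high-probability regret. Section 4 constructs the two conversions for finitely many actions, and Section 5 deals with infinitely many actions. The proofs are gathered in Section 6.

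## 2 Problem setup and definitions

The actions are $1,\dots,K$, except in Section 5, where there are countably many. Observations belong to an arbitrary measurable space. An environment $\theta=(\nu_k,\Delta_k)_k$ assigns to each action a distribution $\nu_k$ of observations and a gap $\Delta_k\ge0$, with $\min_k\Delta_k=0$. Action $k$ is optimal if $\Delta_k=0$.

At each round, the agent chooses an action $k$ as a measurable function of its past observations and of a random seed. It then observes a fresh draw from $\nu_k$, and nothing else. Let $T_k(n)$ be the number of plays of $k$ in the first $n$ rounds. The (pseudo-)regret is
$$R_n=\sum_k\Delta_kT_k(n).$$

We assume no relation between the distributions and the gaps. Bandits correspond to the case where $\Delta_k$ is the largest mean minus the mean of $\nu_k$. In episodic reinforcement learning, an action is a deterministic policy and an observation is a trajectory.

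**Definition 1.** A *horizon policy* is a sequence $\pi=(\pi_n)_{n\ge1}$, where $\pi_n$ is a rule for playing $n$ rounds. For such a policy, $R_n$ denotes the final regret of $\pi_n$. An *anytime policy* is a single rule for playing forever.

**Definition 2.** For $p\ge1$, let $\|\cdot\|_p$ be the $L^p$ norm under $\mathbb P_\theta$. The *moment constant* of a policy is
$$\rho_p(\pi,\theta)=\limsup_{n\to\infty}\frac{\|R_n\|_p}{\log n}.$$
Its *high-probability constant* $\kappa(\pi,\theta)$ is $+\infty$ if $\rho_1(\pi,\theta)=+\infty$, and otherwise
$$\kappa(\pi,\theta)=\inf\Big\{c>0:\ \exists\alpha>0,\ \ \mathbb P_\theta(R_n>c\log n)=O\big((\log n)^{-\alpha}\big)\Big\}.$$

**Definition 3.** Fix the set of actions and let $\chi$ be one of these constants. The *price of an unknown horizon* for $\chi$ is the smallest $\lambda\ge1$ with the following property. For every observation space and every horizon policy $\pi$, there is an anytime policy $\pi'$ such that $\chi(\pi',\theta)\le\lambda\chi(\pi,\theta)$ for all $\theta$.

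By the results of Audibert et al. (2009) and Salomon and Audibert (2011) recalled above, replacing $(\log n)^{-\alpha}$ by $1/n$ in Definition 2 would make the price infinite.

The regret of an anytime policy is nondecreasing in $n$. This has the following consequence.

**Lemma 2.1.** *Let $\pi$ be an anytime policy with $\rho_1(\pi,\theta)<\infty$. Almost surely, $R_n=o(n^\varepsilon)$ for every $\varepsilon>0$, and $\limsup_n R_n/\log n\le\kappa(\pi,\theta)$.*

*Proof.* For the first claim, apply Markov's inequality and the Borel–Cantelli lemma along $n=2^h$. For the second, apply the Borel–Cantelli lemma along $n=\lceil\exp((1+\varepsilon)^h)\rceil$ and let $\varepsilon\to0$. Monotonicity handles the intermediate rounds. ∎

## 3 Impossibility result

Suppose that two actions are optimal, and that checking the first uses different observations from checking the second. A horizon policy checks only one of them, and its choice may depend on $n$. An anytime policy that changes its choice must, for a while, have paid for both checks. A similar lack of convexity occurs in identification problems with several correct answers, where the remedy is to stick to one answer (Degenne and Koolen, 2019). We build a problem in which no policy can always settle on a cheap one.

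Let $K\ge4$, and let $D_1,D_2$ be disjoint countable dense subsets of $[0,1]$. Actions $1$ and $2$ both return a Bernoulli variable of parameter $x\in[0,1]$. For $a\in\{1,2\}$, action $a+2$ is called the *probe* of $a$. All actions other than $1$ and $2$ have gap $1$, and return $0$ unless stated otherwise. The class $\Theta$ consists of the following environments.

- For every $x$, the environment $\theta_x$, in which actions $1$ and $2$ are both optimal.
- The environments $\theta_{x,a,\lambda}$, in which $a$ has gap $1$, action $3-a$ is optimal, and the probe of $a$ returns $0$ with probability $e^{-1/\lambda}$ and $1$ otherwise. We allow $\lambda=1$ for every $x$, and $\lambda=2$ for $x\in D_a$.

**Theorem 3.1.** *There is a horizon policy $\pi$ with $\kappa(\pi,\theta)\le1$ for all $\theta\in\Theta$. Every anytime policy $\pi'$ has $\kappa(\pi',\theta)\ge2$ for some $\theta\in\Theta$.*

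Here is the idea of the proof. Checking action $a$ costs $\log n$ in general, and $2\log n$ when $x\in D_a$. A horizon policy only needs to avoid the first few points of $D_a$, which it can do after a rough estimate of $x$. An anytime policy with a constant below $2$ can never pay for both checks, so its choice converges. The limit would then distinguish $D_1$ from $D_2$, which Baire's theorem forbids.

Topological obstructions of this kind are classical in testing (Dembo and Peres, 1994), and Ramdas (2026) uses one for bandits. His argument applies equally to both kinds of policies. Ours separates them, because only an anytime policy is forced to converge.

## 4 Positive results

We first describe the construction informally. A run of $\pi_N$ can be viewed as a test. It costs about $c\log N$, and its most played action is suboptimal with probability about $1/N$. If $h$ independent runs designate the same action, the agent can afford to play it for about $N^h$ rounds. It has then paid $c\log N^h$, which is the right amount. Three difficulties remain.

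- When several actions are optimal, the runs may designate different ones, and the evidence is split among them. The designated action may depend on the observations, so fixing the seed does not help.
- The horizon $N$ must grow, and the behaviour of $\pi_N$ may keep changing. As in Section 3, each change can double the regret for a while.
- The agent does not know the gaps, so it cannot tell which of the behaviours of $\pi_N$ is the cheapest.

We deal with the second point by making changes at rare and random times, and with the third by imitating $\pi$. The first point calls for a test that accepts with probability close to one, built from tests that accept only occasionally, without loss in the error exponent. The next lemma provides it.

Let $\varphi$ be a measurable function of $t$ variables with values in $[0,1]$. Given $r\ge t$ sample points, its *U-statistic* is the average of $\varphi$ over all ordered $t$-tuples of points with distinct indices. We write $P^t\varphi$ for the mean of $\varphi$ under $t$ independent draws from $P$.

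**Lemma 4.1.** *For all $\bar D\ge1$ and $\gamma\in(0,1)$, there is an integer $M=M(\bar D,\gamma)$ with the following property. For any integers $t_1,\dots,t_M$ with $t_1\ge M$ and $t_{j+1}\ge t_j^4$, there is $r_0=r_0(\bar D,\gamma,t_M)$ such that the implication below holds for every distribution $P$ on any measurable space, all $[0,1]$-valued functions $\varphi_j$ of $t_j$ variables, every $D\in[1,\bar D]$ and every $r\ge r_0$:*
$$\Big(\forall j,\ \ P^{t_j}\varphi_j\le e^{-Dt_j}\Big)\quad\Longrightarrow\quad P^r\big(\forall j,\ \Phi_j\ge\gamma\big)\le e^{-(D-1)r}.$$
*Here $\Phi_j$ is the U-statistic of $\varphi_j$ on the $r$ points.*

The exponent does not depend on $\gamma$. This would fail with a single scale. If $\varphi$ detects a rare symbol, then about $\gamma r/t$ occurrences of this symbol bring its U-statistic to $\gamma$, and the exponent is only about $\gamma D$.

### 4.1 The conversion

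Fix a horizon policy $\pi$. To each integer $m\ge4$, called the *precision*, we attach
$$\gamma=\frac1{4Km\,(Km^3+2^m)^K},\qquad M=M(m^2,\gamma),\qquad M'=\lceil M/\gamma\rceil,$$
$$t_j=(M+m)^{4^j},\qquad N_j=\lfloor e^{mt_j}\rfloor\quad(1\le j\le M'),\qquad H=N_{M'}.$$
We also attach a number $r_0$ that is valid in Lemma 4.1 for every choice of $M$ of the $t_j$. For $i$ large enough, let $m(i)$ be the largest precision for which
$$m,\quad 1/\gamma,\quad 2^{M'},\quad t_{M'},\quad K(H+1)^K,\quad r_0\qquad\text{are all at most } i. \tag{1}$$
The sequence $m(i)$ is nondecreasing and tends to infinity.

**Trials.** A trial draws $j$ uniformly in $\{1,\dots,M'\}$ and runs $\pi_{N_j}$ afresh for $N_j$ rounds. Its *outcome* is $(a,\sigma)$. Here $a$ is the most played action (the smallest one in case of a tie), and
$$\sigma_k=\lceil T_k(N_j)/t_j\rceil\in\{0,\dots,H\}.$$
A pair $(a,s)\in\{1,\dots,K\}\times\{0,\dots,H\}^K$ *covers* an outcome $(a',\sigma)$ if $a'=a$ and $\sigma_k\le s_k$ for all $k$.

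**Rows and tests.** Given a pair $(a,s)$, a *row* consists of $s_k$ fresh observations of each action $k$. Collecting a row costs $\langle\Delta,s\rangle=\sum_k\Delta_ks_k$.

Given $t_j$ rows, the agent can simulate $\pi_{N_j}$ on the observations they contain, without playing. Let $\varphi_j$ be the probability, over the seed, that this simulation ends without running out of observations and has most played action $a$. If $P$ is the law of a row, then
$$P^{t_j}\varphi_j=\mathbb P_\theta\big((a,s)\text{ covers the outcome of a trial}\ \big|\ \text{the trial uses }j\big). \tag{2}$$
The pair is *accepted* on $r$ rows if $\Phi_j\ge\gamma$ for at least $M$ indices $j$.

The policy is described in Figure 1. Its first index $\ell_0$ is a large constant that depends only on $K$. It uses a *selection rule*, which looks at a collection of trials and returns a pair covering at least a fraction $4\gamma$ of their outcomes.

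> Draw $\xi$ uniformly in $[0,1]$. For $\ell=\ell_0,\ell_0+1,\dots$, play *block* $\ell$ as follows.
>
> 1. Let $i=\lfloor\sqrt{\log\ell}-\xi\rfloor$ be the *stage* of the block, and use the precision $m=m(i)$. If the previous block had the same stage, keep its pair and its rows, and go to step 3.
> 2. Discard the current pair and its rows, if any. Run $i^5$ trials and apply the selection rule to get a pair $(a,s)$.
> 3. Collect rows until the pair has $\lceil\ell/(m-3)\rceil$ of them. If it is not accepted on these rows, go back to step 2.
> 4. Play action $a$ for $\lceil e^\ell\rceil$ rounds.

*Figure 1: The anytime policy built from $\pi$.*

### 4.2 Moments of the regret

The *sampling rule* is the following. Let $F$ be the set of actions $k$ for which the average of $\sigma_k$ over the trials exceeds $m^2$. To a trial with outcome $(a,\sigma)$, associate the pair $(a,s)$ with $s_k=H$ for $k\in F$ and $s_k=\sigma_k$ otherwise. Call the trial *eligible* if this pair covers at least a fraction $4\gamma$ of the outcomes. Return the pair of a uniformly chosen eligible trial. We show in Section 6.4 that eligible trials always exist.

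**Theorem 4.2.** *Let $\pi$ be any horizon policy with finitely many actions, and let $\pi'$ be the policy of Figure 1 with the sampling rule. For every environment $\theta$ and every $p\ge1$,*
$$\rho_p(\pi',\theta)\le\rho_p(\pi,\theta).$$
*Moreover, if $\mathbb E_\theta R_n=O(n^\beta)$ under $\pi$ for some $\beta\in[0,1)$, then $\mathbb E_\theta R_n=O(n^{\beta'})$ under $\pi'$ for every $\beta'>\beta$.*

Recall that a policy is consistent on a class if its expected regret is $o(n^\beta)$ for all $\beta>0$ in each environment of the class. By the theorem, in any class with finitely many actions, consistent anytime policies can guarantee exactly the same logarithmic constants as consistent horizon policies. This holds even when no optimal policy exists. In particular, the asymptotic guarantee of Dong and Ma (2023) holds for an anytime policy, under the same conditions.

### 4.3 Deviations of the regret

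The *majority rule* uses nested partitions of the outcomes. Two outcomes are in the same cell of depth $d$ if they have the same action and the same values
$$\big\lfloor 2^d\sigma_k/(m+\sigma_k)\big\rfloor,\qquad 1\le k\le K.$$
Choose the cell of depth $0$ containing the most trials. Inside it, choose the cell of depth $1$ containing the most trials, and continue down to depth $m$. Return the action of the last cell, and let $s_k$ be the largest $\sigma_k$ among its trials.

The cell chosen at depth $d$ contains a fraction at least $2^{-Kd}/K$ of the trials. Since $2^{-Km}/K\ge4\gamma$, this is a valid selection rule.

**Theorem 4.3.** *Let $\pi$ be any horizon policy with finitely many actions, and let $\pi'$ be the policy of Figure 1 with the majority rule. For every environment $\theta$,*
$$\kappa(\pi',\theta)\le2\kappa(\pi,\theta)\qquad\text{and}\qquad\rho_1(\pi',\theta)\le\kappa(\pi,\theta).$$

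Together with Theorem 3.1, this shows that the price for $\kappa$ is exactly $2$ when $4\le K<\infty$. The price for the moments is smaller because a fixed round is unlikely to fall shortly after a change of stage, although every trajectory contains infinitely many changes.

Both theorems concern the leading term only. The lower-order terms are very large, and the policies are not computationally efficient. Note also that Theorem 3.1 uses unobserved rewards, so it gives no lower bound for bandit feedback.

## 5 Infinitely many actions

With infinitely many actions, a horizon policy may rely on an action whose gap is positive but negligible over $n$ rounds. Evidence about this action is of no use for much larger horizons, and restarts turn out to be optimal.

**Theorem 5.1.** *Assume that the set of actions is countably infinite.*

*(i) For every horizon policy $\pi$, there are anytime policies $\pi'$ and $\pi''$ such that $\rho_1(\pi',\theta)\le e\,\rho_1(\pi,\theta)$ and $\kappa(\pi'',\theta)\le4\kappa(\pi,\theta)$ for all $\theta$.*

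*(ii) There is a class $\Theta$, with gaps in $[0,1]$, on which a horizon policy always has $R_n\le\log n+2$, while every anytime policy $\pi'$ satisfies*
$$\sup_{\theta\in\Theta}\rho_1(\pi',\theta)\ge e\qquad\text{and}\qquad\sup_{\theta\in\Theta}\kappa(\pi',\theta)\ge4.$$

The numbers $e$ and $4$ are the optimal randomized and deterministic ratios for online bidding (Chrobak et al., 2008). Part (i) applies the standard bidding strategies to $\log n$. Part (ii) extracts a bidding strategy from an arbitrary anytime policy. It then uses the known arguments for bidding, which we reproduce in the asymptotic form that we need.

## 6 Proofs

### 6.1 Proof of Theorem 3.1

**The horizon policy.** Let $n$ be large and $w=(\log n)^{-1/8}$. Enumerate $D_1$ and $D_2$. Let $F_a$ consist of the first $u$ points of $D_a$, where $u\le n$ is the largest integer such that $F_1$ and $F_2$ are at distance at least $6w$. Note that $u\to\infty$ with $n$. The rule $\pi_n$ is as follows.

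1. Play action $1$ for $\lceil\sqrt{\log n}\rceil$ rounds. Choose $a\in\{1,2\}$ such that the average observation is at distance at least $3w$ from $F_a$.
2. Play the probe of $a$ for $\lceil\log n\rceil$ rounds.
3. Play $a$ for $\lceil\log^2n\rceil$ rounds. If the average of these observations is within $w$ of $F_a$, play the probe of $a$ for $\lceil\log n\rceil$ additional rounds.
4. Play $a$ until the end.

If a probe ever returns $1$, the policy switches for good to action $3-a$, which is then optimal.

The additional probes occur only if one of the two averages is at distance at least $w$ from $x$. By Hoeffding's inequality, this has probability at most $4\exp(-2(\log n)^{1/4})$. If $a$ is optimal, the regret is always $O(\log n)$, and without the additional probes it is at most $\log n+\sqrt{\log n}+2$.

Given that $a$ is suboptimal, step 3 is reached with probability at most $n^{-1/2}$. If it is not reached, the regret is again at most $\log n+\sqrt{\log n}+2$. Step 4 is reached with probability $O(1/n)$. This is clear when $\lambda=1$. When $\lambda=2$, we have $x\in F_a$ for large $n$. The additional probes are then skipped with probability at most $2\exp(-2(\log n)^{7/4})$, and $2\lceil\log n\rceil$ probes all return $0$ with probability at most $1/n$.

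Hence $\rho_1(\pi,\theta)<\infty$ and $\kappa(\pi,\theta)\le1$ throughout $\Theta$.

**Anytime policies.** Assume that $\kappa(\pi',\theta)<2$ for all $\theta\in\Theta$. In particular, $\rho_1(\pi',\cdot)$ is finite on $\Theta$. Fix $x$. By Lemma 2.1, there is $\varepsilon>0$ such that, $\mathbb P_{\theta_x}$-almost surely,
$$\limsup_n R_n/\log n<2(1-\varepsilon). \tag{3}$$

Let $\tilde\theta=\theta_{x,a,\lambda}$ belong to $\Theta$, and let
$$B_n=\big\{T_a(n)\ge n/4,\ \ T_{a+2}(n)\le(1-\varepsilon)\lambda\log n\big\}.$$
On the histories that can occur under $\theta_x$, the likelihood ratio of $\tilde\theta$ to $\theta_x$ is $e^{-T_{a+2}(n)/\lambda}$. Therefore
$$\mathbb P_{\theta_x}(B_n)\le n^{1-\varepsilon}\,\mathbb P_{\tilde\theta}(B_n)\le 4n^{-\varepsilon}\,\mathbb E_{\tilde\theta}R_n=O(n^{-\varepsilon}\log n).$$
So, $\mathbb P_{\theta_x}$-almost surely, only finitely many of the events $B_{2^h}$ occur.

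Let $A_h$ be the more played of actions $1$ and $2$ at time $2^h$. By (3), it has been played at least $2^h/4$ times when $h$ is large. Taking $\lambda=1$ above, we get for all large $h$
$$T_{A_h+2}(2^h)>(1-\varepsilon)\log2^h.$$
If $A_{h+1}\ne A_h$ for such an $h$, then both probes have been played more than $(1-\varepsilon)\log 2^h$ times by round $2^{h+1}$. By (3), this happens only finitely often. Hence $A_h$ converges almost surely.

If $x\in D_a$, we may also take $\lambda=2$. For large $h$, the equality $A_h=a$ then implies $R_{2^h}>2(1-\varepsilon)\log2^h$. So the limit of $A_h$ is not $a$.

The functions $f_h(x)=\mathbb P_{\theta_x}(A_h=1)$ are polynomials in $x$. We have shown that they converge at every point of $[0,1]$, to a function that equals $0$ on $D_1$ and $1$ on $D_2$. This function is nowhere continuous. That contradicts Baire's theorem, by which a pointwise limit of continuous functions on $[0,1]$ has a point of continuity. ∎

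### 6.2 Proof of Lemma 4.1

Choose $M$ such that
$$137\bar D/\sqrt M+e^{-M/4}<\gamma/2.$$
Let $t=t_M$, let $I$ be an integer larger than $32t\bar D^2/\gamma^2$, and let $r_0=5\bar DIt^2/\gamma$. Let $E=\{\forall j,\ \Phi_j\ge\gamma\}$. Suppose that the hypothesis holds, but that $P^r(E)>e^{-(D-1)r}$ for some $r\ge r_0$.

**Step 1.** We find a distribution $Q$ such that
$$\mathrm{KL}(Q\|P)\le D-\tfrac12\qquad\text{and}\qquad\forall j,\ \ Q^{t_j}\varphi_j\ge\gamma/2. \tag{4}$$
This step combines the conditioning argument of Csiszár (1984) with correlation rounding (see Raghavendra and Tan, 2012).

Let $(Y_1,\dots,Y_r)$ have law $P^r(\cdot\,|\,E)$. This law is exchangeable. It has a bounded density with respect to $P^r$, so the conditional laws below are defined by ratios of marginal densities. Let $Q_h$ be the law of $Y_{h+1}$ given $Y_1,\dots,Y_h$, and let $\delta_h=\mathbb E\,\mathrm{KL}(Q_h\|P)$. The chain rule gives
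$$\sum_{h=0}^{r-1}\delta_h=\log\frac1{P^r(E)}\le(D-1)r.$$

By exchangeability, $Q_h$ is the conditional mean of $Q_{h+1}$ given $Y_1,\dots,Y_h$. By convexity, $\delta_h$ is therefore nondecreasing. It follows that, for $h\le It$,
$$\delta_h\le\frac{(D-1)r}{r-It}\le D-\frac34 .$$
Hence some $h\in\{0,t,\dots,(I-1)t\}$ satisfies $\delta_{h+t}-\delta_h\le\bar D/I$.

Let $S$ be the law of $(Y_{h+1},\dots,Y_{h+t})$ given $Y_1,\dots,Y_h$. All its marginals equal $Q_h$, so
$$\mathrm{KL}(S\|P^t)=\mathrm{KL}(S\|Q_h^t)+t\,\mathrm{KL}(Q_h\|P).$$
Taking expectations,
$$\mathbb E\,\mathrm{KL}(S\|Q_h^t)=\sum_{v=0}^{t-1}(\delta_{h+v}-\delta_h)\le\frac{t\bar D}I .$$

By Markov's inequality, the event $\mathrm{KL}(Q_h\|P)\le D-\frac12$ has probability at least $1/(4\bar D)$. The event $\mathrm{KL}(S\|Q_h^t)>\gamma^2/8$ has probability less than $1/(4\bar D)$. So, with positive probability, the first event holds and the second does not. In that case, Pinsker's inequality shows that $S$ and $Q_h^t$ are within $\gamma/4$ in total variation.

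Let $\Phi_j'$ be the U-statistic of $\varphi_j$ on $Y_{h+1},\dots,Y_r$. A random $t_j$-tuple meets the first $h$ indices with probability at most $It^2/r\le\gamma/4$. Hence $\Phi'_j\ge\Phi_j-\gamma/4\ge3\gamma/4$ almost surely. By exchangeability, the mean under $S$ of $\varphi_j$, applied to the first $t_j$ coordinates, is
$$\mathbb E[\Phi'_j\,|\,Y_1,\dots,Y_h]\ge3\gamma/4.$$
So some realization $Q$ of $Q_h$ satisfies (4).

**Step 2.** We show that the log-likelihood ratio obeys a law of large numbers at one of the $M$ scales, and that this contradicts (4).

Let $Z=\log\frac{dQ}{dP}(Y)$ with $Y\sim Q$. For $z\in(0,1)$, we have $z\log(1/z)\le1/e$ and $z\log^2z\le1$. Therefore $\mathbb EZ_-\le1/e$, $\mathbb EZ_-^2\le1$ and $\mathbb EZ_+\le\bar D$. The intervals $(\sqrt{t_j},t_j^2]$ are disjoint, so some $u=t_j$ satisfies
$$\mathbb E\big[Z\,\mathbf 1\{\sqrt u<Z\le u^2\}\big]\le\bar D/M .$$

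Take $u$ independent copies of $Z$ and split their sum into three parts.

- The variable $Z\mathbf 1\{Z\le\sqrt u\}$ has mean at most $D-\frac12$ and second moment at most $2\bar D\sqrt u$. By Chebyshev's inequality, these terms add up to more than $(D-\frac38)u$ with probability at most $128\bar D/\sqrt u$.
- By Markov's inequality, the terms in $(\sqrt u,u^2]$ add up to more than $u/8$ with probability at most $8\bar D/M$.
- Some term exceeds $u^2$ with probability at most $\bar D/u$.

Since $u\ge M$, the density of $Q^u$ with respect to $P^u$ is at most $e^{(D-1/4)u}$, outside an event of $Q^u$-probability at most $137\bar D/\sqrt M$. Thus
$$Q^u\varphi_j\le\frac{137\bar D}{\sqrt M}+e^{(D-1/4)u}P^u\varphi_j\le\frac{137\bar D}{\sqrt M}+e^{-M/4}<\frac\gamma2,$$
which contradicts (4). ∎

### 6.3 Analysis of the conversion

This section applies to any selection rule. Fix $\theta$ and write $|\Delta|=\sum_k\Delta_k$, which we may assume positive. Unless stated otherwise, we condition on $\xi$. Constants and $o(1)$ terms may depend on $\pi$, $\theta$ and $p$, but not on $\xi$.

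Let $L_i=e^{(i+\xi)^2}$, so that stage $i$ consists of the blocks with $L_i\le\ell<L_{i+1}$. An *attempt* of stage $i$ consists of $i^5$ trials, the selected pair, and an infinite sequence of rows for this pair. We may generate in advance an i.i.d. sequence of attempts for each stage, and let the policy read them in order.

Call an attempt *accurate* if, for every set of outcomes, its frequency among the trials is within $1/i$ of its probability. Call it *regular* if it is accurate and its pair is accepted on the first $r$ rows for every $r\ge e^{i^2}/i$.

**Lemma 6.1.** *For $i$ larger than a constant that depends only on $K$, an attempt of stage $i$ is regular with probability at least $1-e^{-i^3}$, whatever the environment.*

*Proof.* By (1), there are at most $i$ possible outcomes. By Hoeffding's inequality, the attempt is inaccurate with probability at most $2^{i+1}e^{-2i^3}$.

Suppose that it is accurate. Its pair then covers a fresh trial with probability at least $4\gamma-1/i\ge3\gamma$. By (2), the average of $P^{t_j}\varphi_j$ over $j$ is at least $3\gamma$. So at least $\gamma M'\ge M$ indices $j$ satisfy $P^{t_j}\varphi_j\ge2\gamma$.

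Hoeffding's inequality for U-statistics (Hoeffding, 1963) states that
$$P^r\big(\Phi_j\le P^{t_j}\varphi_j-\gamma\big)\le\exp\big(-2\lfloor r/t_j\rfloor\gamma^2\big).$$
By (1), the right-hand side is at most $\exp(-2\lfloor r/i\rfloor/i^2)$. The sum of these bounds over $j\le M'$ and $r\ge e^{i^2}/i$ is at most $e^{-2i^3}$ for large $i$. ∎

We choose $\ell_0$ so that the lemma applies to all stages. Every test of stage $i$ uses $r\ge e^{i^2}/i\ge r_0$ rows. So the $h$-th attempt of the stage is used only if the previous ones are all irregular. The latter event has probability at most $e^{-(h-1)i^3}$, and is independent of the $h$-th attempt.

Let
$$\ell_n=1+\log n,\qquad i_n=\lfloor\sqrt{\log\ell_n}-\xi\rfloor.$$
Because of step 4, only blocks $\ell\le\ell_n$ can have begun by round $n$, when $n$ is large. Let $X_n$ be the total regret of step 4 in these blocks. Let $C_i(\ell)$ be the regret of the trials and rows in the blocks of stage $i$ with index at most $\ell$. Then
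$$R_n\le X_n+C_{i_n}(\ell_n)+\sum_{i<i_n}C_i(L_{i+1}). \tag{5}$$

Since $H\le i$, one attempt contributes to $C_i(\ell)$ at most
$$|\Delta|\,i^6+\lceil\ell/(m-3)\rceil\langle\Delta,s\rangle. \tag{6}$$
Minkowski's inequality bounds $\|C_i(\ell)\|_p$ by the norm of (6) multiplied by $\sum_{h\ge1}e^{-(h-1)i^3/p}$. So, as $i\to\infty$, uniformly in $\ell\ge L_i$,
$$\|C_i(\ell)\|_p\le(1+o(1))\left(\frac{\|\langle\Delta,s\rangle\|_p}{m}+o(1)\right)\ell. \tag{7}$$

**Lemma 6.2.** *If $\rho_p(\pi,\theta)<\infty$, then $\|X_n\|_p=O(1)$. If $\mathbb E_\theta R_n=O(n^\beta)$ under $\pi$ with $0\le\beta<1$, then $\mathbb EX_n=O(n^{\beta'})$ for all $\beta'>\beta$.*

*Proof.* Assume that $\rho_p(\pi,\theta)<\infty$, and consider a pair $(a,s)$ with $\Delta_a>0$. A run of length $N$ in which $a$ is the most played action has regret at least $\Delta_aN/K$. By (2) and Markov's inequality, for some constant $C$ and all large $m$,
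$$P^{t_j}\varphi_j\le\left(\frac{C\log N_j}{N_j}\right)^p\le e^{-p(m-1)t_j},$$
where we used $t_j\ge m$.

For large $m$, we can thus apply Lemma 4.1 with $D=p(m-1)\le m^2$. There are at most $2^{M'}\le i$ choices of $M$ indices, so the pair is accepted on $r$ rows with probability at most $ie^{-(D-1)r}$. Summing over the attempts of the stage, step 4 of block $\ell$ plays a suboptimal action with probability at most
$$2i\exp\left(-\frac{(D-1)\ell}{m-3}\right). \tag{8}$$

Since $D-1\ge p(m-2)$ and $m\le i$, this is at most $2ie^{-p\ell-p\ell/i}$. The regret of this step therefore has $L^p$ norm at most $4|\Delta|\,i\,e^{-\ell/i}$. As $i\le\sqrt{\log\ell}$, these bounds are summable in $\ell$. The blocks with small $m$ contribute a bounded amount.

For the second claim, the same reasoning gives $P^{t_j}\varphi_j\le CN_j^{\beta-1}$. So (8) holds for large $m$ with $D=(1-\beta)m-1$, and it is then at most $e^{-(1-\beta')\ell}$ for large $\ell$. Multiply by $|\Delta|\lceil e^\ell\rceil$ and sum over $\ell\le\ell_n$. ∎

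**Lemma 6.3.** *If $\rho_p(\pi,\theta)<\infty$ and $\limsup_{i}\|\langle\Delta,s\rangle\|_p/m\le c<\infty$, then $\rho_p(\pi',\theta)\le c$.*

*Proof.* Since $L_{i-1}/L_i\to0$, we have
$$\sum_{i\le i_n}L_i=(1+o(1))L_{i_n}. \tag{9}$$
By (5), (7) and Lemma 6.2, the conditional $L^p$ norm of $R_n$ given $\xi$ is at most
$$(c+o(1))\ell_n+O(L_{i_n}).$$

It remains to integrate over $\xi$. Let $z=\sqrt{\log\ell_n}$, and let $V=z-\xi-i_n$, which is uniform on $[0,1)$. For $z\ge1$,
$$L_{i_n}/\ell_n=e^{(z-V)^2-z^2}\le e^{-zV}.$$
Hence $\mathbb E(L_{i_n}/\ell_n)^p\le1/z$, which tends to $0$. ∎

### 6.4 Proof of Theorem 4.2

We first count the eligible trials. By Markov's inequality for the empirical distribution, at most a fraction $1/m$ of the trials have $\sigma_k>Km^3$ for some $k\notin F$. The other trials give at most $K(Km^3+1)^K$ distinct pairs.

Each trial is covered by its own pair. So a pair that covers less than a fraction $4\gamma$ of the outcomes comes from less than a fraction $4\gamma$ of the trials. By the choice of $\gamma$, the fraction of eligible trials is at least $1-2/m>0$.

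Assume that $c=\rho_p(\pi,\theta)$ is finite. A trial with index $j$ satisfies
$$\langle\Delta,\sigma\rangle\le\frac{R_{N_j}}{t_j}+|\Delta|\le m\,\frac{R_{N_j}}{\log N_j}+|\Delta|. \tag{10}$$
Hence $\|\langle\Delta,\sigma\rangle\|_p\le(c+o(1))m$. In particular, $\mathbb E\sigma_k=O(m)$ for every suboptimal action $k$.

In an accurate attempt, the average of $\sigma_k$ exceeds its mean by at most $H/i\le1$. For large $m$, the set $F$ then contains only optimal actions, and $\langle\Delta,s\rangle=\langle\Delta,\sigma\rangle$ for the chosen trial. Given the trials, each one is chosen with probability at most $(1-2/m)^{-1}i^{-5}$. Therefore
$$\mathbb E\langle\Delta,s\rangle^p\le\frac{\mathbb E\langle\Delta,\sigma\rangle^p}{1-2/m}+e^{-i^3}(|\Delta|\,i)^p\le\big((c+o(1))m\big)^p.$$
Lemma 6.3 gives the first claim.

In any environment, $\langle\Delta,s\rangle\le|\Delta|\,i$. By (7) and (9), the terms $C_i$ in (5) have total expectation $O(i_n\ell_n)=O(\log^2n)$. The second claim then follows from Lemma 6.2. ∎

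### 6.5 Proof of Theorem 4.3

Assume that $\kappa(\pi,\theta)<c'<c$. In particular, $\rho_1(\pi,\theta)<\infty$. We first show that, for large $i$,
$$\text{every accurate attempt satisfies }\langle\Delta,s\rangle\le cm. \tag{11}$$

Let $A$ be $c'$ divided by the smallest positive gap. Fix a depth $d$ such that, for all $z\in[0,A]$ and $z'\ge0$,
$$\left|\frac z{1+z}-\frac{z'}{1+z'}\right|\le2^{-d}\quad\Longrightarrow\quad z'\le z+\frac{c-c'}{|\Delta|}.$$
By (10), the probability that a trial satisfies $\langle\Delta,\sigma\rangle\le c'm$ tends to $1$. In an accurate attempt with $m\ge d$, the cell chosen at depth $d$ has probability at least $2^{-Kd}/K-1/i$. For large $i$, this cell thus contains an outcome $(a,\sigma)$ with $\langle\Delta,\sigma\rangle\le c'm$. Such an outcome has $\sigma_k/m\le A$ for every suboptimal $k$.

Cells are products of intervals, so the selected pair $(a,s)$ lies in the same cell. Hence $s_k/m\le\sigma_k/m+(c-c')/|\Delta|$ for every suboptimal $k$, which proves (11).

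By (11) and Lemma 6.1, we have $\mathbb E\langle\Delta,s\rangle\le cm+e^{-i^3}|\Delta|\,i$. Lemma 6.3 gives $\rho_1(\pi',\theta)\le c$.

Now consider the event that the first attempt of each stage $i\in[i_n/2,i_n]$ is regular. Its complement has probability $O(e^{-i_n^3/8})$. This is $O(1/\ell_n)$, because $\log\ell_n\le(i_n+2)^2$. On this event, each of these stages uses a single attempt. By (6), (9) and (11), their total contribution to (5) is at most
$$(c+o(1))\Big(\ell_n+\sum_{i\le i_n}L_i\Big)\le(2c+o(1))\,\ell_n,$$
since $L_{i_n}\le\ell_n$.

By (7) and Lemma 6.2, the other terms of (5) have total expectation $O(L_{\lceil i_n/2\rceil})=O(\sqrt{\ell_n})$. Markov's inequality now gives, for every $\varepsilon>0$,
$$\mathbb P_\theta\big(R_n>(2c+\varepsilon)\log n\big)=O\big((\log n)^{-1/2}\big),$$
uniformly in $\xi$. Letting $c$ decrease to $\kappa(\pi,\theta)$ proves both claims. ∎

### 6.6 Proof of Theorem 5.1

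**Part (i).** For $\pi'$, draw $\xi$ uniformly in $[0,1]$, and run $\pi_N$ afresh with $N=\lceil\exp(e^{h+\xi})\rceil$ for $h=0,1,\dots$

Let $n$ be large, and let $h^*$ be the largest $h$ with $h-1+\xi<\log\log n$. No later run has begun by round $n$. The variable $V=h^*+\xi-\log\log n$ is uniform on $[0,1)$, so
$$\mathbb E\sum_{h\le h^*}e^{h+\xi}\le\frac e{e-1}\,\mathbb E[e^V]\log n=e\log n.$$
For $c>\rho_1(\pi,\theta)$, a run of horizon $N$ has expected regret at most $c\log N+O(1)$. Hence $\mathbb E_\theta R_n\le ec\log n+O(\log\log n)$.

For $\pi''$, use the horizons $\lceil\exp(2^h)\rceil$. Let $h^*$ be the largest $h$ with $2^{h-1}<\log n$, so that $\sum_{h\le h^*}2^h<4\log n$. Let $c>\kappa(\pi,\theta)$. For some $\alpha>0$, run $h$ has regret above $c2^h$ with probability $O(2^{-\alpha h})$.

So, except with probability $O((\log n)^{-\alpha/2})$, the runs with $h^*/2\le h\le h^*$ cost at most $4c\log n$ in total. The earlier runs have total expected regret $O(\sqrt{\log n})$, and Markov's inequality handles them. Finally, $\rho_1(\pi'',\theta)\le4\rho_1(\pi,\theta)<\infty$. Thus $\kappa(\pi'',\theta)\le4c$.

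**Part (ii): the class.** For each $j\ge1$, *level* $j$ consists of $j$ probes and two candidates. Each probe has gap $1$ and always returns the same bit, which is part of the environment. Candidates always return $0$. The parity of the $j$ bits designates one candidate, whose gap is $e^{-j}$. The other candidate has gap $1$. There are two more actions, which return $0$. One has gap $0$ and the other has gap $1$, according to a bit that is never revealed.

Let $\Theta$ contain all choices of the bits. With horizon $n\ge2$, the agent plays each probe of level $\lceil\log n\rceil$ once, and then plays the designated candidate. Its regret is at most $\log n+2$.

**Reduction to bidding.** Consider an anytime policy. We may assume that $\rho_1$ is finite on $\Theta$, since otherwise both suprema are infinite. Draw the bits of $\theta$ independently and uniformly. Below, $\mathbb P$ and $\mathbb E$ include this draw.

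A level is *open* once all its probes have been played. Let $J_n$ be the highest open level after round $n$, with $J_n=0$ if there is none. We claim that
$$\liminf_n J_n/\log n\ge1\quad\text{almost surely}. \tag{12}$$

Let $\varepsilon\in(0,1)$, and let $\tau$ be the first $n\ge n_0$ with $J_n<(1-\varepsilon)\log n$. Condition on $\tau<\infty$ and on the history up to $\tau$. Flip one unread bit in each level that is not open, and flip the bit that is never revealed. This preserves the conditional law of $\theta$.

For each action played, the gaps before and after the flip add up to at least $e^{-J_\tau}$. So, with conditional probability at least $1/2$, we have $R_\tau\ge\tau e^{-J_\tau}/2\ge\tau^\varepsilon/2$. Consequently,
$$\mathbb P(\tau<\infty)\le2\,\mathbb P\big(\exists n\ge n_0,\ R_n\ge n^\varepsilon/2\big).$$
By Lemma 2.1, the right-hand side tends to $0$ as $n_0\to\infty$. This proves (12).

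Let $0=x_0<x_1<x_2<\cdots$ be the successive values of $J_n$, and define
$$B(y)=\sum_{h\ge1}x_h\,\mathbf 1\{x_{h-1}<y\}.$$
Opening level $j$ costs at least $j$, so
$$J_n\ge y\quad\Longrightarrow\quad R_n\ge B(y). \tag{13}$$

**The constant $e$.** For $0<Y<Z$, the inequality $v\ge e\log v$ gives
$$\int_Y^Z\frac{B(y)}{y^2}\,dy+\frac{B(Z)}Z=\sum_{h:\,x_{h-1}<Z}\frac{x_h}{\max(Y,x_{h-1})}\ge e\log\frac ZY. \tag{14}$$
In the last step we kept the terms with $x_h>Y$, whose logarithms telescope.

Suppose that $\rho_1\le c$ on $\Theta$. Let $G$ be the event that, for all $n\ge n_0$,
$$\mathbb E_\theta R_n\le(c+\varepsilon)\log n\qquad\text{and}\qquad J_n\ge(1-\varepsilon)\log n.$$
By (12), $\mathbb P(G)\ge1-\varepsilon$ for $n_0$ large enough. Applying (13) with $n=\lceil e^{y/(1-\varepsilon)}\rceil$, we get for all large $y$
$$\mathbb E[B(y)\mathbf 1_G]\le\frac{c+2\varepsilon}{1-\varepsilon}\,y.$$
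Multiply (14) by $\mathbf 1_G$ and take expectations, with $Y$ large:
$$(1-\varepsilon)\,e\log\frac ZY\le\frac{c+2\varepsilon}{1-\varepsilon}\Big(1+\log\frac ZY\Big).$$
Letting $Z\to\infty$ and then $\varepsilon\to0$ gives $c\ge e$.

**The constant $4$.** Suppose that $\sup_\Theta\kappa<c<4$. By Lemma 2.1, (12) and (13), almost surely $B(y)\le cy$ for all large $y$. Let $S_h=x_1+\dots+x_h$. Letting $y$ decrease to $x_h$, we get for large $h$
$$S_{h+1}\le cx_h=c(S_h-S_{h-1}).$$
The ratios $q_h=S_{h+1}/S_h$ therefore satisfy
$$q_h\le c\,(1-1/q_{h-1})\le(c/4)\,q_{h-1}.$$
They tend to $0$, which contradicts $q_h>1$. ∎
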